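# An accelerated algorithm for the generalized split equilibrium problem in Hilbert spaces, with a problem-by-problem comparison of rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and An gave an iteration that converges strongly to the minimum-norm solution of a monotone generalized split equilibrium problem. We give an algorithm with the same limit. It also evaluates two resolvents per iteration, but with growing parameters. We compare the two methods on each individual problem, without assuming an error bound. Suppose that the minimum-norm solution is nonzero and that their iteration, with constant relaxation and power-law anchoring weights, has error $O(n^{-a})$. Then ours has error $O(n^{-a'})$ for every $a'<4a/3$, and almost surely for every $a'<3a/2$ if one initial parameter is drawn at random. Under a concave error bound we also determine, up to absolute constants, the best worst-case error obtainable in infinite dimensions from $n$ resolvent evaluations with parameters at most $L$, for $1\le L\le n$.

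*Mathematics Subject Classification:* 47H05, 47J25, 65K15, 90C60.

*Keywords:* split equilibrium problem, minimum-norm solution, acceleration, converse theorem, lower bound.

## 1. Introduction

Fix a nonempty closed convex set $C$ in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the *generalized equilibrium problem* asks for $z\in C$ with
$$F(z,y)+\langle Bz,y-z\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The case $B=0$ is the equilibrium problem of [3], and the case $F=0$ is a variational inequality.

Take two such problems, with data $(H_i,C_i,F_i,A_i)$ and solution sets $EP_i$ ($i=1,2$), and a bounded linear operator $A:H_1\to H_2$. The *generalized split equilibrium problem* asks for a point of
$$\Omega=\{z\in EP_1:Az\in EP_2\}.\tag{1.2}$$
Problems of this type go back to Moudafi [16] and He [14]. We assume that the data are monotone and that $\Omega\ne\emptyset$, and we write $x^*=P_\Omega0$ for the solution of least norm.

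The *resolvent* $T^i_tx$, with parameter $t>0$, is the point $z\in C_i$ satisfying
$$F_i(z,y)+\langle A_iz,y-z\rangle+\tfrac1t\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C_i.\tag{1.3}$$
We assume that it exists (see Section 2). For $r,s>0$, a positive number $M\ge\|A\|$ and $0<\gamma\le2/M^2$, put
$$T=T^1_r\bigl(I-\gamma A^*(I-T^2_s)A\bigr).\tag{1.4}$$

In 2012, Byrne et al. [5] proved strong convergence of Halpern-type and Haugazeau-type methods built on mappings of the form (1.4). In the same year, López et al. [15] introduced step sizes for the split feasibility problem that need no bound on $\|A\|$.

In 2017, Wang, Liu and An [20] studied the iteration
$$x_{k+1}=\beta_k(1-\gamma_k)x_k+(1-\beta_k)Tx_k,\qquad\beta_k,\gamma_k\in(0,1).\tag{1.5}$$
This is their *Algorithm A*, in the form [20, (3.1)] used in their proofs. They take bounded sets $C_i$, continuous monotone operators $A_i$ and $\gamma<2/M^2$. Their Theorem 3.3 gives $x_k\to x^*$ when $\{\beta_k\}$ stays away from $0$ and $1$, $\gamma_k\to0$, $\sum\gamma_k=\infty$, and both sequences have bounded variation. It gives no rate.

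For iterations of this kind, Sabach and Shtern [18] and Cheval et al. [8] obtained $\|x_n-Tx_n\|=O(1/n)$. This estimate alone does not bound $\|x_n-x^*\|$.

Recently, Barros et al. [1] proved the norm rate $O(n^{-\theta/(4-2\theta)})$ for Halpern iterations that project onto an intersection of convex sets in $\mathbb R^d$, under a Hölder error bound of exponent $\theta$. Accelerated methods are known for convex bilevel minimization [7], and complexity bounds are known for hierarchical variational inequalities [10]. These are guarantees over classes of problems. For linear equations one can also compare methods on a single problem, through spectral theory and converse theorems [11]. We know of no such comparison for the nonlinear problem (1.2).

In this paper we introduce Algorithm B, whose output $y_n$ converges strongly to $x^*$ (Theorem 3.3), and we prove the following about its speed.

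**Comparison on each problem (Theorem 3.5).** Let $x^*\ne0$, and run both algorithms with the same $r,s,\gamma$. Measure the error by
$$\mathcal E(x)=\|x-x^*\|^2+\bigl|\,\|x\|^2-\|x^*\|^2\bigr|,\tag{1.6}$$
the squared distance plus the objective gap. Take any controls as in [20] with $\liminf k\gamma_k>0$. Up to a constant factor, $n$ iterations of Algorithm B achieve the accuracy that Algorithm A maintains from iteration $cn^2/\log^2n$ onwards. For the distance alone, and for regular controls such as power laws, the convergence exponent is multiplied by at least $4/3$, up to logarithms. With a random initial parameter it is almost surely multiplied by at least $3/2$.

**Growing parameters are necessary (Theorems 3.7 and 3.8).** Under a concave error bound, we find the optimal worst-case error for $n$ resolvent evaluations with parameters at most $L$, where $1\le L\le n$. For a Hölder bound it has order $(nL)^{-\theta/(4-2\theta)}$. Thus no method with bounded resolvent parameters, even a randomized one, improves on the worst-case order of Algorithm A. Algorithm B doubles the exponent.

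Throughout, each resolvent evaluation counts as one operation, whatever its parameter.

Several of our tools are known. The regularization curve is due to Browder [4] and Halpern [12]. The inner iteration is the primal-dual method of Chambolle and Pock [6], in its monotone-operator form [19], and we analyse it in the metric of He and Yuan [13]. The lower bound hides orthogonal directions behind small offsets, following Nemirovsky and Yudin [17]. For randomized methods, compare [21].

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $d(x,C)=\|x-P_Cx\|$. A point $z\in C$ equals $P_C0$ exactly when $\langle z,y-z\rangle\ge0$ for all $y\in C$.

**Definition 2.1.** A bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y$. A possibly set-valued operator $\mathcal M$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in\mathcal Mx$ and $v'\in\mathcal Mx'$. A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sx'\|^2\le\langle Sx-Sx',x-x'\rangle$ for all $x,x'$.

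Our standing assumption is the following.

**(S)** For $i=1,2$, both $F_i$ and $A_i$ are monotone, and (1.3) has a solution for all $x\in H_i$ and $t>0$. Moreover, $\Omega\ne\emptyset$.

**Lemma 2.2.** ([3], [9, Lemma 2.12]) *Let $G:C\times C\to\mathbb R$ be monotone. Suppose that, for all $x,y,z\in C$, we have $G(x,x)=0$, the function $G(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$. Then for every $x\in H$ and $t>0$ there is $z\in C$ with $G(z,y)+\frac1t\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

If $F_i$ has these properties and $A_i$ is continuous and monotone, the lemma applies to $F_i(x,y)+\langle A_ix,y-x\rangle$. Then (1.3) is solvable, whether or not $C_i$ is bounded.

**Remark 2.3.** In [20, Lemma 2.2], solvability of (1.3) is asserted without any continuity of $F_i$. Some further condition is needed. Let $C=[-1,1]$ and $F(x,y)=\sigma(x)(y-x)$, where $\sigma=1$ on $[0,1]$ and $\sigma=-1$ on $[-1,0)$. This bifunction is monotone, vanishes on the diagonal and is affine in $y$. However, no $z\in C$ satisfies $(\sigma(z)+z)(y-z)\ge0$ for all $y\in C$. We therefore include solvability, on which [20] also relies, in (S).

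For $x\in C_i$ define
$$\mathcal M_ix=\{v\in H_i:F_i(x,y)+\langle A_ix,y-x\rangle\ge\langle v,y-x\rangle\ \ \forall y\in C_i\},$$
and put $\mathcal M_ix=\emptyset$ for $x\notin C_i$.

**Lemma 2.4.** *Assume (S). Then $\mathcal M_i$ is monotone, $EP_i=\mathcal M_i^{-1}0$, and*
$$z=T^i_tx\iff x-z\in t\mathcal M_iz.\tag{2.1}$$
*The mappings $T^i_t$ and $I-T^i_t$ are single-valued and firmly nonexpansive. The set $\Omega$ is closed and convex. The mapping $T$ is nonexpansive and fixes every point of $\Omega$.*

*Proof.* Let $v\in\mathcal M_ix$ and $v'\in\mathcal M_ix'$. Add the defining inequalities at $y=x'$ and $y=x$ to get $\langle v-v',x'-x\rangle\le0$. The description of $EP_i$ and (2.1) restate the definitions.

Monotonicity and (2.1) give uniqueness and firm nonexpansiveness. The set $EP_i$ is the fixed point set of $T^i_t$, so it is closed and convex. Hence so is $\Omega$, and $T$ fixes its points.

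Finally, put $d=(I-T^2_s)Ax-(I-T^2_s)Ax'$. Then
$$\|Tx-Tx'\|^2\le\|x-x'-\gamma A^*d\|^2\le\|x-x'\|^2-\gamma(2-\gamma M^2)\|d\|^2.\qquad\square$$

## 3. Main Results

We assume (S), fix $r,s>0$ and $\gamma\in(0,2/M^2]$, and put $R=\|x^*\|$. In (1.5) we allow any $x_0\in H_1$.

**Algorithm B.**

**Step 1.** Choose $\lambda_0\in[1,4]$, a cap $L\in[1,\infty]$ and integers $\ell_j\ge1$. Put
$$\lambda_j=4^j\lambda_0,\qquad\tau_j=\min\{L,\sqrt{\lambda_j}\},\qquad m_j=\lceil50\,\ell_j\lambda_j/\tau_j\rceil.$$
Pick $p_0\in H_1$. Set $(p,g)=(p_0,0)\in H_1\times H_2$ and $j=1$.

**Step 2** (stage $j$). Let $\lambda=\lambda_j$, $\tau=\tau_j$ and $\chi=(\lambda+1)/(\lambda+\tau)$. Perform $m_j$ times the iteration $(p,g)\mapsto(p^+,g^+)$ given by
$$\begin{cases}p^+=\dfrac{\lambda}{\lambda+1}\,T^1_{\chi\tau r}\bigl(\chi(p-\tau\gamma A^*g)\bigr),\\[2mm] v=8\tau g+A(2p^+-p),\\[1mm] g^+=\dfrac1{8\tau+1}\bigl(v-T^2_{(8\tau+1)s}v\bigr).\end{cases}\tag{3.1}$$

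**Step 3.** Store the current pair as $(p_j,\bar g_j)$, increase $j$ by one and return to Step 2.

Let $n_j=m_1+\dots+m_j$ and $n_0=0$. The output after $n$ iterations is $y_n=p_j$, where $n_j\le n<n_{j+1}$.

Like (1.5), one iteration uses each resolvent once and each of $A$, $A^*$ once. During the first $n$ iterations we have $\tau\le\min\{L,4n\}$. The resolvent parameters are at most $\tau r$ and $9\tau s$.

For $\lambda>0$, let $z_\lambda$ be the fixed point of the contraction $\frac{\lambda}{\lambda+1}T$, and put
$$g_\lambda=(I-T^2_s)Az_\lambda,\qquad\Delta(\lambda)=R^2-\|z_\lambda\|^2.$$

**Lemma 3.1.** *For $0<\lambda\le\mu$,*
$$\|z_\lambda-x^*\|^2+\gamma\lambda\|g_\lambda\|^2\le\Delta(\lambda),\tag{3.2}$$
$$\|z_\lambda-z_\mu\|^2\le\frac{\mu-\lambda}{\mu+\lambda}\bigl(\Delta(\lambda)-\Delta(\mu)\bigr).\tag{3.3}$$
*The function $\Delta$ is nonincreasing and tends to $0$ as $\lambda\to\infty$.*

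*Proof.* Write $t=1/\lambda$ and $z=z_\lambda$. Since $Tz=(1+t)z$, (2.1) gives
$$-tz-\gamma A^*g_\lambda\in r\mathcal M_1((1+t)z),\qquad g_\lambda\in s\mathcal M_2(Az-g_\lambda).\tag{3.4}$$
Compare these inclusions with $0\in\mathcal M_1x^*$ and $0\in\mathcal M_2Ax^*$. The second gives $\langle g_\lambda,Az-Ax^*\rangle\ge\|g_\lambda\|^2$. The first then gives
$$t\langle z,z-x^*\rangle+t^2\|z\|^2+\gamma\|g_\lambda\|^2+\gamma t\langle g_\lambda,Az\rangle\le0.$$
As $\gamma M^2\le2$, the last term has modulus at most $\frac\gamma2\|g_\lambda\|^2+t^2\|z\|^2$. Hence $2t\langle z,z-x^*\rangle+\gamma\|g_\lambda\|^2\le0$, which is (3.2).

The same computation with $t=0$ applies to any fixed point $z$ of $T$. It gives $Az=T^2_sAz$, and then $z=T^1_rz$. So the fixed point set of $T$ is $\Omega$.

Since $I-T$ is monotone,
$$0\ge2\langle\mu z_\lambda-\lambda z_\mu,z_\lambda-z_\mu\rangle=(\mu+\lambda)\|z_\lambda-z_\mu\|^2+(\mu-\lambda)(\|z_\lambda\|^2-\|z_\mu\|^2).$$
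This is (3.3). Thus $\Delta$ is nonnegative and nonincreasing, and $z_\lambda$ is Cauchy as $\lambda\to\infty$. Its limit is a fixed point of $T$ of norm at most $R$, so it equals $x^*$. □

On $H_1\times H_2$ we use the norms $|(a,d)|_j=(\|a\|^2+8\gamma\tau_j^2\|d\|^2)^{1/2}$.

**Lemma 3.2.** *Stage $j$ multiplies the $|\cdot|_j$-distance from $(p,g)$ to $(z_{\lambda_j},g_{\lambda_j})$ by at most $16^{-\ell_j}$.*

*Proof.* Drop the index $j$ and let $t=1/\lambda$. By (2.1), the iteration (3.1) satisfies
$$p-\tau\gamma A^*g-(1+\tau t)p^+\in\tau r\mathcal M_1((1+t)p^+),$$
$$g^+\in s\mathcal M_2\bigl(8\tau(g-g^+)-g^++A(2p^+-p)\bigr).$$
Put $\xi=(a,d)=(p-z_\lambda,g-g_\lambda)$, and define $\xi^+=(a^+,d^+)$ in the same way. Monotonicity and (3.4) give
$$\langle a-a^+-\tau ta^+-\tau\gamma A^*d,\ a^+\rangle\ge0,\qquad\langle8\tau(d-d^+)-d^++A(2a^+-a),\ d^+\rangle\ge0.$$

Consider the quadratic form $V(\xi)=|\xi|^2-2\gamma\tau\langle Aa,d\rangle$, and let $V(\cdot,\cdot)$ be its symmetric bilinear form. Since $\gamma M^2\le2$, we have $\frac12|\xi|^2\le V(\xi)\le\frac32|\xi|^2$. Add $\gamma\tau$ times the second inequality to the first. Using $\tau^2\le\lambda$, we obtain
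$$V(\xi-\xi^+,\xi^+)\ge\frac\tau\lambda\bigl(\|a^+\|^2+\gamma\lambda\|d^+\|^2\bigr)\ge\frac{\tau}{12\lambda}V(\xi^+).$$
The left side is at most $\frac12(V(\xi)-V(\xi^+))$. Since $\tau\le\lambda$, it follows that
$$V(\xi^+)\le\Bigl(1+\frac{\tau}{6\lambda}\Bigr)^{-1}V(\xi)\le\exp\Bigl(-\frac\tau{7\lambda}\Bigr)V(\xi).$$
Over the whole stage, $|\xi|^2$ is therefore multiplied by at most $3\exp(-7\ell)\le256^{-\ell}$. □

**Theorem 3.3.** *Under (S), the output $y_n$ of Algorithm B converges strongly to $x^*$. More precisely,*
$$\|p_j-x^*\|\le8^{-j}\|p_0-x^*\|+4\sum_{i=1}^j8^{\,i-j}\sqrt{\Delta(\lambda_i)},\tag{3.5}$$
$$\|p_j-z_{\lambda_j}\|=O(16^{-\ell_j}).\tag{3.6}$$

*Proof.* Let $\bar g_0=0$ and $Q_j=|(p_j-x^*,\bar g_j)|_j$. By (3.2),
$$|(z_{\lambda_j}-x^*,g_{\lambda_j})|_j\le3\sqrt{\Delta(\lambda_j)}.$$
Also $|\cdot|_j\le2|\cdot|_{j-1}$. Hence Lemma 3.2 gives
$$|(p_j-z_{\lambda_j},\bar g_j-g_{\lambda_j})|_j\le16^{-\ell_j}\Bigl(2Q_{j-1}+3\sqrt{\Delta(\lambda_j)}\Bigr).$$
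Consequently $Q_j\le\frac18Q_{j-1}+4\sqrt{\Delta(\lambda_j)}$. This proves (3.5). Since $\Delta(\lambda_j)\to0$, we have $Q_j\to0$, and (3.6) follows from the last display. □

We now compare the two algorithms. For a sequence $\{x_k\}$ generated by (1.5), put
$$\alpha_k=\beta_k\gamma_k,\qquad\mu_k=\frac{1-\beta_k}{\beta_k\gamma_k},\qquad e(t)=\sup_{k\ge t}\|x_k-x^*\|,\qquad E(t)=\sup_{k\ge t}\mathcal E(x_k).$$
We use three conditions on the controls, each stronger than the one before:

- **(C1)** $\sup_k\beta_k<1$ and $\mu_k=O(k)$;
- **(C2)** $\sup_k\beta_k<1$, $\mu_k\to\infty$, and $\mu_{k+1}-\mu_k\le K$ for some $K>0$ and all $k$;
- **(C3)** (C2) holds and $\{\mu_k\}$ is nondecreasing.

For the controls admitted in [20], (C1) says only that $\liminf k\gamma_k>0$.

Write (1.5) as $x_{k+1}=S_kx_k$. The mapping $S_k$ is a contraction with constant $1-\alpha_k$, and
$$S_kx^*=(1-\alpha_k)x^*,\qquad S_kz_\nu=z_\nu-\alpha_k(1-\mu_k/\nu)z_\nu.\tag{3.7}$$
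The first identity gives $\|x_{k+1}-x^*\|\le(1-\alpha_k)\|x_k-x^*\|+\alpha_kR$, so $\{x_k\}$ is bounded. It also gives $\alpha_kR\le2e(k)$. Under (C1), there are therefore constants $c,C>0$ with
$$e(t)^2\le E(t)\le Ce(t),\qquad e(t)\ge\frac{cR}{1+t}.\tag{3.8}$$

The next lemma is a converse result: if Algorithm A converges quickly, then so does the curve $z_\nu$. In it and in Theorem 3.5, the constants $c,C>0$ may change from line to line. They may depend on the problem, the starting points and the controls, but not on $\nu$, $\eta$, $j$ or $n$.

**Lemma 3.4.** *The following hold for all sufficiently large $\nu$.*

(1) *Under (C1), $\Delta(\nu)\le CE(c\nu)$.*

(2) *Under (C2), for $K/\nu\le\eta\le1/2$,*
$$\|z_\nu-x^*\|\le C\Bigl(\frac{e(c\nu)}\eta+\sqrt{\eta\,e(c\nu)}\Bigr).$$

(3) *Under (C3), for $K/\nu\le\eta\le1/2$,*
$$\|z_\nu-x^*\|\le\frac{Ce(c\nu)}\eta+2\sqrt{\eta\,\bigl[\Delta((1-\eta)\nu)-\Delta(\nu)\bigr]}.$$

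*Proof.* Put $z=z_\nu$, $\Delta=\Delta(\nu)$ and $D=\|z-x^*\|$. Consider a window $k_0\le k<k_1$ on which $\delta_k:=1-\mu_k/\nu\ge0$. Write $e=e(k_0)$ and $E=E(k_0)$. All sums below run over the window.

By (3.7) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$,
$$\alpha_k\|x_k-z\|^2+2\alpha_k\delta_k\langle z,x_{k+1}-z\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2.$$
We have $2\langle z,x^*-z\rangle=\Delta-D^2\ge0$ and $2|\langle x^*,x-x^*\rangle|\le\mathcal E(x)$. Hence
$$2\langle z,x_{k+1}-z\rangle\ge\Delta-D^2-E-2De.$$
Moreover, $D^2-2De\le\|x_k-z\|^2\le D^2+2De+e^2$ for $k\ge k_0$. Summation gives
$$\sum\alpha_k\bigl[D^2-4De+\delta_k(\Delta-D^2-E)\bigr]\le4De+e^2.\tag{3.9}$$
On the window we also have $\alpha_k=(1-\beta_k)/\mu_k\ge c/\nu$.

(1) Choose $K'$ with $\mu_k\le K'(k+1)$ for all $k$. Take $k_1=\lfloor\nu/(2K')\rfloor$ and $k_0=\lfloor k_1/2\rfloor$. Then $\delta_k\in[\frac12,1]$, $k_0\ge c\nu$ and $\sum\alpha_k\ge c$. So (3.9) gives
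$$\tfrac12(D^2+\Delta)\le E+C(De+e^2).$$
Since $CDe\le\frac12D^2+\frac12C^2e^2$ and $e^2\le E$, we get $\Delta\le CE$.

(2) Let $k_1$ be the first index with $\mu_{k_1}\ge\nu$, and let $k_0=k_1-\lfloor\eta\nu/K\rfloor$. Since $k_1\ge(\nu-\mu_0)/K$, we have $k_0\ge\nu/(4K)$ for large $\nu$. On the window, $(1-\eta)\nu\le\mu_k<\nu$. Thus $0\le\delta_k\le\eta$ and $\sum\alpha_k\ge c\eta$. Now (3.9) gives
$$D^2\le\eta E+C(De+e^2)/\eta.$$
The claim follows from this and $E\le Ce$.

(3) Keep the window of (2). Put $\nu_k=\mu_k$ for $k_0\le k<k_1$, and $\nu_{k_1}=\nu$. Set
$$a_k=x_k-x^*,\qquad b_k=z_{\nu_k}-x^*,\qquad\Lambda=\sum\|b_{k+1}-b_k\|.$$
The numbers $\nu_k$ are nondecreasing and lie in $[(1-\eta)\nu,\nu]$. By (3.3) and the Cauchy–Schwarz inequality,
$$\Lambda^2\le\Bigl(\sum\frac{\nu_{k+1}-\nu_k}{\nu}\Bigr)\sum\bigl(\Delta(\nu_k)-\Delta(\nu_{k+1})\bigr)\le\eta\bigl[\Delta((1-\eta)\nu)-\Delta(\nu)\bigr].$$
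If $D\le2(e+\Lambda)$, we are done. Suppose that $D>2(e+\Lambda)$. Then $\|a_k-b_k\|\ge D/2$ on the window. Since $S_k$ fixes $z_{\mu_k}$,
$$\alpha_k\|a_k-b_k\|^2\le\|a_k-b_k\|^2-\|a_{k+1}-b_k\|^2=\|a_k\|^2-\|a_{k+1}\|^2+2\langle a_{k+1}-a_k,b_k\rangle.$$
Summation by parts gives
$$\sum\langle a_{k+1}-a_k,b_k\rangle=\langle a_{k_1},b_{k_1}\rangle-\langle a_{k_0},b_{k_0}\rangle-\sum\langle a_{k+1},b_{k+1}-b_k\rangle\le2e(D+\Lambda).$$
Therefore $c\eta D^2\le e^2+4e(D+\Lambda)\le6eD$, and $D\le Ce/\eta$. □

This leads to our main theorem.

**Theorem 3.5.** *Assume (S) and $x^*\ne0$. Run Algorithm A, and run Algorithm B with $L=\infty$, $\ell_j=j$ and the same $r,s,\gamma$. The starting points are arbitrary. There is $c>0$ such that, with $N_n=cn^2/\log^2n$, the following hold.*

(1) *Under (C1), $\mathcal E(y_n)=O\bigl(E(N_n)\bigr)$.*

(2) *Under (C2), $\|y_n-x^*\|=O\bigl(e(N_n)^{2/3}\bigr)$.*

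(3) *Under (C3), $\|y_n-x^*\|=O\bigl(e(N_n)^{3/4}\log n\bigr)$ for Lebesgue almost every $\lambda_0\in[1,4]$.*

*Proof.* Let $n_j\le n<n_{j+1}$, so that $y_n=p_j$. Since $n_j$ has order $j2^j$, the index $j$ has order $\log n$, and $4^j$ has order $n^2/\log^2n$.

With $c$ from Lemma 3.4, put $e_j=e(c4^j/2)$ and $E_j=E(c4^j/2)$. These numbers do not depend on $\lambda_0$. It suffices to prove the three estimates with $e_j,E_j$ in place of $e(N_n),E(N_n)$. By (3.6) and (3.8),
$$e_j\ge c4^{-j},\qquad\|p_j-z_{\lambda_j}\|=O(16^{-j})=O(e_j^2).\tag{3.10}$$

(1) By (3.2) and Lemma 3.4(1), $\mathcal E(z_{\lambda_j})\le2\Delta(\lambda_j)\le CE_j$. The function $\mathcal E$ is Lipschitz on bounded sets, and $e_j^2\le E_j$. So (3.10) gives the claim.

(2) Take $\eta=\min\{1/2,e_j^{1/3}\}$. By (3.10), $\eta\ge K/\lambda_j$ for large $j$. Lemma 3.4(2) gives $\|z_{\lambda_j}-x^*\|=O(e_j^{2/3})$, and (3.10) transfers this bound to $p_j$.

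(3) Take $\eta_j=\min\{1/2,e_j^{1/4}\}$, which is again admissible for large $j$. Put
$$X_j(\lambda_0)=\Delta((1-\eta_j)4^j\lambda_0)-\Delta(4^j\lambda_0)\ge0.$$
A change of variables and Lemma 3.4(1) give, for large $j$,
$$\int_1^4X_j(\lambda_0)\frac{d\lambda_0}{\lambda_0}\le\int_{(1-\eta_j)4^j}^{4^j}\Delta(\nu)\frac{d\nu}\nu\le2\eta_j\Delta(4^j/2)\le C\eta_je_j.$$
Hence $\sum_jX_j/(j^2\eta_je_j)$ is integrable on $[1,4]$, and $X_j=O(j^2\eta_je_j)$ for almost every $\lambda_0$. For such $\lambda_0$, Lemma 3.4(3) gives
$$\|z_{\lambda_j}-x^*\|=O\bigl(e_j/\eta_j+j\eta_j\sqrt{e_j}\bigr)=O(je_j^{3/4}).$$
We conclude by (3.10). □

Algorithm B does not use $\beta_k$ or $\gamma_k$. Power-law controls satisfy (C3), so we obtain the following.

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\beta_k=\beta\in(0,1)$ and $\gamma_k=c_1(k+c_2)^{-b}\in(0,1)$, where $c_1,c_2>0$ and $0<b\le1$. Suppose that, on the problem at hand, $\|x_n-x^*\|=O(n^{-a})$ with $a>0$. Then $\|y_n-x^*\|=O(n^{-a'})$ for every $a'<4a/3$. If $\lambda_0$ is uniformly distributed on $[1,4]$, then almost surely this holds for every $a'<3a/2$.*

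We next determine how the attainable accuracy depends on the size of the resolvent parameters. Define the residual
$$\rho(x)=\|x-T^1_rx\|+\sqrt\gamma\,\|Ax-T^2_sAx\|.$$
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)\ge2$. Let $\mathcal K(\varphi)$ be the class of problems that satisfy (S), $R\le1$ and
$$d(x,\Omega)\le\varphi(\rho(x))\qquad\text{whenever }\|x\|\le1.$$
For $N\ge1$ put
$$\varepsilon(N)=\max\bigl\{\varepsilon\in[0,1]:\varepsilon^2\le\varphi(\varepsilon/\sqrt N)\bigr\}.$$
Concavity gives $\varphi(qt)\ge q\varphi(t)$ for $0\le q\le1$. It follows that
$$\varepsilon(N)\ge N^{-1/2},\qquad\varepsilon(N')\le\varepsilon(N)\le\sqrt{N'/N}\;\varepsilon(N')\quad(N\le N').\tag{3.11}$$

**Theorem 3.7.** *There is an absolute constant $C$ such that the following hold for every problem in $\mathcal K(\varphi)$ and every $n\ge1$.*

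(1) *Algorithm B with $p_0=0$ and $\ell_j=1$ satisfies $\|y_n-x^*\|\le C\varepsilon(n\min\{n,L\})$.*

(2) *Algorithm A with $x_0=0$, $\beta_k=1/2$ and $\gamma_k=4/(k+5)$ satisfies $\|x_n-x^*\|\le C\varepsilon(n)$.*

Neither algorithm uses $\varphi$. For Hölder bounds, the exponent in (2) is the one found in [1] for best approximation.

*Proof.* We first show that
$$\sqrt{\Delta(\lambda)}\le8\varepsilon(\lambda)\qquad(\lambda\ge1).\tag{3.12}$$
Write $z=z_\lambda$ and $\Delta=\Delta(\lambda)$. By (3.11), we may assume $\Delta\ge1/\lambda$. We have
$$\|z-T^1_rz\|\le\|z-Tz\|+\gamma\|A^*g_\lambda\|\le1/\lambda+\sqrt{2\gamma}\,\|g_\lambda\|.$$
So (3.2) gives $\rho(z)\le4\sqrt{\Delta/\lambda}$. Since $\|z\|\le R\le1$,
$$\Delta\le2(R-\|z\|)\le2d(z,\Omega)\le2\varphi\bigl(4\sqrt{\Delta/\lambda}\bigr)\le64\,\varphi\bigl(\tfrac18\sqrt{\Delta/\lambda}\bigr).$$
This proves (3.12).

(1) Let $n_j\le n<n_{j+1}$. By (3.11) and (3.12), $\sqrt{\Delta(\lambda_i)}\le8\cdot2^{j-i}\varepsilon(\lambda_j)$ for $i\le j$, and $8^{-j}\le2\varepsilon(\lambda_j)$. Thus (3.5) gives $\|y_n-x^*\|\le45\,\varepsilon(\lambda_j)$.

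The ratio of consecutive terms of $\lambda_i/\tau_i=\max\{\sqrt{\lambda_i},\lambda_i/L\}$ lies in $[2,4]$. Hence $n<n_{j+1}\le408\,\lambda_j/\tau_j$, and so $n\min\{n,L\}\le408^2\lambda_j$. Now apply (3.11).

(2) Here $\alpha_k=2/(k+5)$ and $\mu_k=(k+5)/4$. Put $d_k=\|x_k-z_{\mu_k}\|$ and $\Delta_k=\Delta(\mu_k)$. We have $d_{k+1}\le(1-\alpha_k)d_k+\|z_{\mu_{k+1}}-z_{\mu_k}\|$. Convexity of the square and (3.3) give
$$d_{k+1}^2\le(1-\alpha_k)d_k^2+\alpha_k^{-1}\|z_{\mu_{k+1}}-z_{\mu_k}\|^2\le(1-\alpha_k)d_k^2+\Delta_k-\Delta_{k+1}.$$
For $W_k=d_k^2+\Delta_k$, this reads
$$(k+4)(k+5)W_{k+1}\le(k+3)(k+4)W_k+2(k+4)\Delta_k.$$
For $k<n$, (3.11) and (3.12) give $(k+4)\Delta_k\le Cn\,\varepsilon(n)^2$. Since $W_0=R^2\le1$, summation yields $W_n\le C\varepsilon(n)^2$. Finally, $\|x_n-x^*\|^2\le2W_n$ by (3.2). □

For the lower bound, take $H_1=H_2=\ell^2$ and $r=s=\gamma=M=1$. An *$(n,L)$-method* knows $A$ and $\varphi$, makes $n$ queries and outputs a point. Each query asks for $T^1_tx$ with any $t>0$, or for $T^2_tx$ with $0<t\le L$. The queries and the output may be arbitrary measurable functions of the previous answers and of a random seed.

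**Theorem 3.8.** *Let $n\ge1$ and $1\le L<\infty$. For every $(n,L)$-method there is a problem in $\mathcal K(\varphi)$ on which, with probability at least $1/2$, the output has distance at least $\varepsilon(nL)/200$ from $x^*$. One can take $A=I$, $F_1=F_2=0$, $A_1=0$, and $A_2$ continuous and monotone.*

*Proof.* Put
$$\varepsilon=\varepsilon(nL),\quad m=2n,\quad b=\frac{\varepsilon}{100\sqrt n},\quad\kappa=8nb,\quad\delta=\frac b{2m},\quad b_i=b\Bigl(2-\frac im\Bigr).$$
Let $f,u_0,u_1,\dots,u_m$ be distinct standard basis vectors. We fix $f,u_0$ now and choose the others at the end. Write $\zeta(x)=\langle x,f\rangle$ and $\xi_i(x)=\langle x,u_i\rangle$. For $1\le i\le m$, define
$$w_i(x)=b_i-\xi_i(x)-\frac{\xi_0(x)-\frac12}{\kappa},\qquad h_i(x)=\frac1{2L}\max\Bigl\{0,\ w_i(x)-3L\sum_{1\le j<i}h_j(x)\Bigr\}.$$
Then $h_i\ge0$ and
$$w_i\le2Lh_i+3L\sum_{j<i}h_j,\qquad\text{with equality when }h_i>0.\tag{3.13}$$

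For $1\le k\le m$, let $\mathcal P_k$ be the problem with $A=I$, $F_1=F_2=0$, $A_1=0$, $C_1=K_k$, $C_2=\ell^2$ and $A_2=B_k$, where
$$K_k=\{x:\zeta(x)=0,\ \xi_0(x)\ge\tfrac12,\ \xi_i(x)\ge-b\ \ (1\le i\le k)\},$$
$$B_kx=-\sum_{i=1}^kh_i(x)\Bigl(u_i+\frac{u_0}\kappa\Bigr)+\Bigl(\zeta(x)-\sqrt L\sum_{i=1}^kh_i(x)\Bigr)f.$$
The problem $\mathcal P_k$ involves only $f,u_0,\dots,u_k$. The hard problem will be $\mathcal P_m$.

*Monotonicity.* Let a hat denote the difference of the values at two points $x,x'$, and put $\Sigma=\sum_{i\le k}\hat h_i$. By (3.13),
$$\sum_{i\le k}\hat h_i\hat w_i\ge2L\sum_{i\le k}\hat h_i^2+3L\sum_{j<i\le k}\hat h_i\hat h_j=\frac L2\sum_{i\le k}\hat h_i^2+\frac{3L}2\Sigma^2.$$
Therefore
$$\langle B_kx-B_kx',x-x'\rangle\ge\tfrac{3L}2\Sigma^2+\hat\zeta^2-\sqrt L\,\Sigma\hat\zeta\ge0.$$
Since $B_k$ is also continuous, its resolvents exist by Lemma 2.2.

*The solution of $\mathcal P_m$.* The equation $B_mx=0$ means that $\zeta(x)=0$ and all $h_i(x)=0$. Thus $\Omega=\{x\in K_m:w_i(x)\le0\ \forall i\}$. We claim that
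$$x^*=\tfrac12u_0+\sum_{i=1}^mb_iu_i.$$
This point lies in $\Omega$ and has norm at most $1$. For $x\in\Omega$, put $\sigma=\xi_0(x)-\frac12\ge0$. Then $\xi_i(x)-b_i\ge-\sigma/\kappa$. Since $\sum b_i\le\kappa/2$,
$$\langle x^*,x-x^*\rangle\ge\sigma\Bigl(\frac12-\frac1\kappa\sum b_i\Bigr)\ge0,$$
which proves the claim.

*The error bound.* Let $\|x\|\le1$, $\rho=\rho(x)$ and $y=(I+B_m)^{-1}x$. The $f$-component of $x-y=B_my$ gives
$$\sqrt L\sum_ih_i(y)=\zeta(x)+2\zeta(y-x)\le2\rho.$$
So $w_i(y)\le6\sqrt L\rho$ by (3.13).

Let $y'=P_{K_m}y$. Then $\|x-y'\|\le\|x-P_{K_m}x\|+\|x-y\|=\rho$. The projection does not decrease any $\xi_i$, and $w_i\le3b$ on $K_m$. Hence
$$w_i(y')\le W:=\min\{3b,6\sqrt L\rho\},$$
and $y'+\kappa Wu_0\in\Omega$. With $t_0=\varepsilon/\sqrt{nL}$ we have $\varepsilon^2\le\varphi(t_0)$, so
$$d(x,\Omega)\le\rho+\kappa W\le\rho+\tfrac12\varepsilon^2\min\{1,\rho/t_0\}\le\rho+\tfrac12\varphi(\rho).$$
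If $\rho\le1$, then $\rho\le\frac12\varphi(\rho)$. If $\rho>1$, then $d(x,\Omega)\le2\le\varphi(\rho)$. Thus $\mathcal P_m\in\mathcal K(\varphi)$.

*Each query reveals at most one direction.* Suppose that $|\xi_i(x)|\le\delta$ for $k\le i\le m$. We claim that $\mathcal P_m$ and $\mathcal P_k$ give the same answer to every permitted query at $x$.

For the first resolvent, which is a projection, this follows from $\delta\le b$. For the second, let $y+tB_my=x$ with $t\le L$. Then $\xi_i(y)=\xi_i(x)+th_i(y)$ for $i\ge1$. For $i>k$ we have $b_k-b_i\ge2\delta$, so (3.13) gives
$$w_i(y)\le w_k(y)+Lh_k(y)\le3L\sum_{j\le k}h_j(y).$$
Hence $h_i(y)=0$ for all $i>k$. Thus $y+tB_ky=x$, and the claim follows from uniqueness of the resolvent.

*Choice of the directions.* Simulate the method, answering its $k$-th query according to $\mathcal P_k$. Denote the query points by $q_1,\dots,q_n$ and the output by $q_{n+1}$. The random vector $q_k$ is defined as soon as $u_1,\dots,u_{k-1}$ have been chosen.

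The coordinates of a random vector in $\ell^2$ tend to zero almost surely. So we can choose $u_1,\dots,u_m$ successively and deterministically such that
$$\mathbb P\bigl(|\langle q_i,u_k\rangle|>\delta\ \text{ for some }i\le\min\{k,n+1\}\bigr)\le\frac1{2m}\qquad(1\le k\le m).$$
With probability at least $1/2$, none of these events occurs. In that case the preceding claim and induction show that the simulation is the actual run on $\mathcal P_m$. Then
$$\|q_{n+1}-x^*\|^2\ge\sum_{k=n+1}^m(b_k-\delta)^2\ge\frac{nb^2}4=\Bigl(\frac\varepsilon{200}\Bigr)^2.\qquad\square$$

The last two theorems together give the exact order.

**Corollary 3.9.** *For $n\ge2$ and $1\le L\le n$, the infimum over $(n,L)$-methods of the worst-case expected error on $\mathcal K(\varphi)$ lies between $\varepsilon(nL)/400$ and $C\varepsilon(nL)$, where $C$ is absolute. For $\varphi(t)=\kappa_0t^\theta$ with $\kappa_0\ge2$ and $0<\theta\le1$,*
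$$\varepsilon(nL)=\min\bigl\{1,\ \kappa_0^{1/(2-\theta)}(nL)^{-\theta/(4-2\theta)}\bigr\}.$$
*In this case Algorithm A attains the optimal order $n^{-\theta/(4-2\theta)}$ for bounded parameters, and Algorithm B attains the optimal order $n^{-\theta/(2-\theta)}$ for parameters of size $O(n)$. Both are tuned as in Theorem 3.7.*

*Proof.* The lower bound follows from Theorem 3.8. For the upper bound, perform $\lfloor n/2\rfloor$ iterations. Use Algorithm A if $L<9$, and Algorithm B with cap $L/9$ otherwise. Then apply Theorem 3.7. By (3.11), changing $n$ or $L$ by a constant factor changes $\varepsilon(nL)$ by at most a constant factor. □

**Remark 3.10.** Theorem 3.8 places no restriction on how the answers are combined. It therefore covers inertial, viscosity, self-adaptive and hybrid projection methods that reach the two problems through resolvents with bounded parameters.

Our results have three limitations. First, a resolvent with a large parameter may be more expensive when it is computed by an inner iteration, and we do not count this cost. Second, Theorem 3.5 does not cover controls that violate (C1), such as $\gamma_k\asymp1/(k\log k)$ with constant $\beta_k$. Third, we do not know whether the factors $4/3$ and $3/2$ in Corollary 3.6 are the best possible.
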